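# Exact Quantization of the Laplace Mechanism on ℝⁿ Can Keep ε-Differential Privacy against the Decoder If and Only If n ≤ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahmiri, Ling and Li showed how to produce exact Laplace noise from a finite message and shared randomness. Their privacy parameter against the decoder is strictly larger than that of the Laplace mechanism, and their length bound diverges as the gap closes. We determine when this gap is necessary for standard $\epsilon$-differential privacy with fixed $\ell_1$-sensitivity, arbitrary inputs in $\mathbb R^n$ and unlimited shared randomness. For $n=1$ and $n=2$, we construct exact schemes with finite expected length and no privacy loss. For $n\ge3$, no scheme with a countable message set achieves this. More precisely, for fixed $n\ge3$, $\epsilon$ and input, the least expected length at decoder privacy $\epsilon+\eta$ is $\frac12\log_2(1/\eta)+O(\log\log(1/\eta))$ bits as $\eta\to0$.

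## 1 Introduction

The Laplace mechanism [1] releases a query answer $x\in\mathbb R^n$ of $\ell_1$-sensitivity one by adding independent $\mathrm{Laplace}(0,1/\epsilon)$ noise to each entry. Its output is real-valued, so it cannot be transmitted as it is.

Consider a curator who holds $x$ and shares randomness $U$ with a decoder. The curator sends a message $M$, from which the decoder computes $\hat X$. We ask for three properties:

- **Finite communication:** $M$ has finite expected length.
- **Exact noise:** $\hat X$ is distributed as the output of the Laplace mechanism.
- **No privacy loss:** the decoder's whole view $(U,M)$ is $\epsilon$-differentially private, with the same $\epsilon$.

Randomized dithering can shape quantization error into Laplace noise [3, 4], but this alone does not protect $x$ from a party who knows the dither. The dyadic quantized Laplace (DQL) mechanism of Shahmiri, Ling and Li [2] has the first two properties, with decoder privacy $\ell\epsilon$ for any $\ell>1$. Its length bound grows like $n\log(1/(\ell-1))$ as $\ell\to1$. The Poisson private representation [5] applies to general mechanisms, but its pure privacy guarantee exceeds $2\epsilon$.

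Other methods keep $\epsilon$ and give up something else. The compression of Feldman and Talwar [6] only approximates the output distribution. The dithered mechanisms of Kalinin and Pagh [7] add a uniform rounding error. Exact schemes without privacy loss are known for discrete data, for example for randomized response [8]. The closest such result is due to Hillebrand, Imola, Pagh and Sejer [9], who post-process discrete Laplace noise into continuous Laplace noise. This gives all three properties in every dimension, provided that $x\in\mathbb Z^n$.

We show that for real inputs the answer depends on the dimension. The table gives the expected length at decoder privacy $\epsilon+\eta$, for fixed $\epsilon$, $n$ and $x$.

| Dimension | $\eta=0$ | $\eta\to0$ | Theorems |
|---|---|---|---|
| $n=1$ | finite | bounded | 4 |
| $n=2$ | finite | bounded | 6 |
| $n\ge3$ | impossible | $\frac12\log_2\frac1\eta+O(\log\log\frac1\eta)$ | 7, 8 |

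The scalar scheme quantizes $x$ on a random periodic grid and adds integer noise to the index. The planar scheme writes the constant function as a positive combination of staircase functions with irrational radii, arranged on the lattice of a Pythagorean tiling. The obstruction in three dimensions is that, after averaging over two coordinates, the probability of each message has a kink that the other messages cannot cancel.

**Remark 1.** Our constructions give the standard, fixed-sensitivity guarantee against the decoder. DQL gives metric privacy [10], under which inputs at distance less than one receive proportionally stronger protection. We do not claim that property against the decoder. Our lower bounds assume only the standard guarantee, so they also apply in the setting of [2]. In particular, for $n\ge3$, any exact scheme with relaxation parameter $\ell$ needs $\frac12\log_2(1/(\ell-1))-O_\epsilon(1)$ bits.

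### Notations

We fix $\epsilon>0$ and put $b=e^{-\epsilon}$. The norm $\|\cdot\|$ is the $\ell_1$ norm, $\log$ has base 2, and $a_+=\max\{a,0\}$. The positive constants $c,C$ depend only on $\epsilon$ and may change between occurrences. The Fourier transform is $\hat g(\xi)=\int g(z)e^{-\mathrm i\xi\cdot z}\,dz$, with a sum in place of the integral for functions on $\mathbb Z^2$.

## 2 Preliminaries

### 2.1 Differential Privacy

We normalize the sensitivity to one, and call $x,x'\in\mathbb R^n$ *neighbours* if $\|x-x'\|\le1$.

**Definition 2** ([1])**.** A mechanism $\mathcal A$ is *$\epsilon'$-differentially private* if $\mathbb P(\mathcal A(x)\in\mathcal S)\le e^{\epsilon'}\mathbb P(\mathcal A(x')\in\mathcal S)$ for all neighbours $x,x'$ and measurable $\mathcal S$.

We likewise call a function $g\ge0$ *$\epsilon'$-private* if $g(z)\le e^{\epsilon'}g(z')$ for all neighbours $z,z'$. The Laplace density $f(z)=(\epsilon/2)^ne^{-\epsilon\|z\|}$ is $\epsilon$-private. So is the *staircase function* [11, 12] with radius $r\in(0,1)$,
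$$S_r(z):=\sum_{l\ge0}b^l\,\mathbf 1\{\|z\|\le r+l\}=\frac{b^{\lceil\|z\|-r\rceil}}{1-b}.$$
Splitting $e^{-\epsilon\|z\|}=\int_0^\infty\epsilon e^{-\epsilon w}\mathbf 1\{\|z\|\le w\}\,dw$ into unit intervals gives
$$e^{-\epsilon\|z\|}=\int_0^1\epsilon e^{-\epsilon r}S_r(z)\,dr.\tag{1}$$

### 2.2 Lattices and Integer Codes

Let $\Lambda\subset\mathbb R^n$ be a lattice of covolume $V$, and let
$$\Lambda^*=\{\xi:\xi\cdot\lambda\in2\pi\mathbb Z\text{ for all }\lambda\in\Lambda\}.$$
For integrable $g$, the periodic function $V\sum_{\lambda\in\Lambda}g(z-\lambda)$ has Fourier coefficients $\hat g(\xi)$, $\xi\in\Lambda^*$. We say that $g$ *tiles with* $\Lambda$ if this function is constant almost everywhere. This holds if and only if $\hat g$ vanishes on $\Lambda^*\setminus\{0\}$ (see [13]).

The signed Elias delta code [14] describes $k\in\mathbb Z$ in at most $L(\log(2|k|+1))$ bits, where
$$L(z):=z+2\log(z+1)+1.$$
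The function $L$ is increasing, concave and Lipschitz on $[0,\infty)$.

## 3 Problem Formulation

We use the communication model of [2]. A *scheme* consists of shared randomness $U$ whose distribution does not depend on the input, a countable message set, a measurable encoder $p(m|x,u)$, and a measurable decoder $D$. On input $x\in\mathbb R^n$, the encoder draws $M\sim p(\cdot|x,U)$ with local randomness, and the output is $\hat X=D(M,U)$. Any randomness of the decoder can be included in $U$.

The scheme is *exact* if $\hat X-x$ has density $f$ for every $x\in\mathbb R^n$. It has *decoder privacy* $\epsilon'$ if $x\mapsto(U,M)$ is $\epsilon'$-differentially private. Equivalently, for each pair of neighbours,
$$p(m|x,U)\le e^{\epsilon'}p(m|x',U)\quad\text{for all }m,\text{ almost surely}.$$
An exact scheme with decoder privacy $\epsilon$ is called *lossless*.

The message is sent with a prefix-free code, which may depend on $U$. Its expected length is therefore at least $H(M|U)$.

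## 4 Quantized Tiling Mechanism

The vector constructions use the following form of subtractive dithering. Let $g_i\ge0$ be countably many functions with $\sum_i\int g_i=1$. Let $y_i\in\mathbb R^n$ be points such that $\sum_ig_i(\cdot-y_i)$ tiles with a lattice $\Lambda$ of covolume $V$.

In the *quantized tiling mechanism*, the shared dither $W$ is uniform on a fundamental parallelepiped of $\Lambda$. The encoder sends $(i,\lambda)$ with probability
$$Vg_i(x-W-y_i-\lambda),\tag{2}$$
and the decoder outputs $\hat X=W+y_i+\lambda$. For each $x$, the numbers (2) sum to one for almost every $W$. On the exceptional null set, a fixed message is sent.

**Lemma 3.** *For every $x$, the index $i$ and the vector $x-\hat X$ have joint density $g_i(z)$. If every $g_i$ is $\epsilon'$-private, the scheme has decoder privacy $\epsilon'$.*

*Proof.* As $\lambda$ ranges over $\Lambda$ and $w$ over the parallelepiped, $w+\lambda$ covers $\mathbb R^n$ once. Multiplying (2) by the density $1/V$ of $W$ gives the first claim. For the second, the probabilities (2) at two neighbours are within a factor $e^{\epsilon'}$ of each other. ∎

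If shared randomness selects one of several schemes with decoder privacy $\epsilon'$, the combined scheme also has decoder privacy $\epsilon'$. Its noise density is the corresponding mixture.

## 5 Proposed Privacy Mechanisms

### 5.1 One Dimension

The shared randomness first selects an integer $N\ge2$ with
$$\mathbb P(N=\nu)=\frac{b\,\epsilon^\nu}{(1-b)\,\nu!}\cdot\frac{Z_\nu}{2},\qquad Z_\nu:=2\Big(1+\frac{\nu b}{1-b}\Big).\tag{3}$$
These probabilities sum to $\frac{1-b-b\epsilon}{1-b}+\frac{b\epsilon}{1-b}=1$. It then selects $N$ independent uniform points of $[0,1)$. Sort them as $y_0\le\dots\le y_{N-1}$, and extend the sequence to all integer indices by $y_{m+N}=y_m+1$.

Let $j(x)=\max\{m:y_m\le x\}$, and let $d(k)$ be the distance from $k\in\mathbb Z$ to $\{0,1\}$. The encoder draws local noise $K$, a variant of the discrete staircase noise of [11], with
$$\mathbb P(K=k\mid N)=b^{\lceil d(k)/N\rceil}/Z_N.$$
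It sends $M=j(x)+K$, and the decoder outputs $\hat X=y_M$.

**Theorem 4.** *This scheme for $n=1$ is lossless. Its expected length at input $x$ is at most*
$$L\Big(\log\big((\epsilon+2)(2|x|+2/\epsilon+3)\big)\Big).$$

*Proof.* **Privacy.** The function $j$ is nondecreasing and $j(x+1)=j(x)+N$. Hence $|j(x)-j(x')|\le N$ for neighbours. Changing $k$ by at most $N$ changes $\lceil d(k)/N\rceil$ by at most one. So $M$ is $\epsilon$-differentially private for every value of the shared randomness.

**Exactness.** Given $N$, the grid points reduced modulo one relative to $x$ are $N$ independent uniform points. For an integer $l\ge0$, the interval $(x+l,x+l+1]$ contains $N$ grid points. The first is selected with probability $b^l/Z_N$, and each of the others with probability $b^{l+1}/Z_N$. A point at $x+l+r$, where $0<r<1$, is the first with probability $(1-r)^{N-1}$. The conditional density of $\hat X-x$ at $l+r$ is therefore
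$$\frac N{Z_N}\,b^l\big(b+(1-b)(1-r)^{N-1}\big).$$
Averaging with (3) gives
$$\begin{aligned}
&\frac{\epsilon\, b^{l+1}}{2(1-b)}\sum_{\nu\ge2}\frac{\epsilon^{\nu-1}}{(\nu-1)!}\big(b+(1-b)(1-r)^{\nu-1}\big)\\
&\quad=\frac{\epsilon\, b^{l+1}}{2(1-b)}\Big(b(e^\epsilon-1)+(1-b)(e^{\epsilon(1-r)}-1)\Big)=\frac\epsilon2e^{-\epsilon(l+r)}.
\end{aligned}$$
The negative half-line is symmetric.

**Length.** From (3),
$$\mathbb EN=\epsilon+\frac{b\epsilon}{1-b}+\frac{b\epsilon^2}{(1-b)^2}\le\epsilon+2.$$
Since $|m/N-y_m|<1$, we have $2|M|+1\le N(2|\hat X|+3)$. Take logarithms, apply Jensen's inequality to each term, and use $\mathbb E|\hat X|\le|x|+1/\epsilon$ and the concavity of $L$. ∎

Applying this scheme to each coordinate does not give a lossless vector scheme. A small change of $x$ may cross a step in every coordinate, and each crossing costs $\epsilon$.

### 5.2 Two Dimensions

In view of (1), we look for tilings by staircase functions whose radii have a continuous distribution. For $h,\rho>0$, let $\Lambda_{h,\rho}$ be the lattice generated by $(h,\rho)$ and $(-\rho,h)$. This is the lattice of the classical Pythagorean tiling by squares of two sizes [15]. A staircase function involves infinitely many sizes of squares at once. The next lemma shows that suitable combinations still tile, after being spread over a second grid with positive weights.

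Let $G$ be geometric, with $\mathbb P(G=l)=(1-b)b^l$ for $l\ge0$.

**Lemma 5.** *Let $q,k,j$ be positive integers, $h=1/q$ and $Q=\mathbb E(k+qG)^2$. Suppose that $3j^2\le Q\le4j^2-1$, and put*
$$\theta_1=\frac{4j^2-Q}{3j^2}\in\Big(0,\frac13\Big],\qquad\theta_2=1-\theta_1.$$
*There are probability mass functions $\omega_1,\omega_2$ on $\mathbb Z^2$, with $\sum_v\|v\|\omega_a(v)\le Cq^3$, that have the following property. For any irrational $\rho>0$ with $kh\pm2j\rho\in(0,1)$, define*
$$g_a:=\tfrac12\big(S_{kh+aj\rho}+S_{kh-aj\rho}\big),\qquad a=1,2.$$
*Then $\sum_{a=1}^2\sum_{v\in\mathbb Z^2}\theta_a\omega_a(v)\,g_a(\cdot-hv)$ tiles with $\Lambda_{h,\rho}$.*

The proof is in Appendix A. It remains to randomize the parameters so that the radii have the distribution required by (1).

**Theorem 6.** *For $n=2$, there is a lossless scheme whose expected length at every input $x$ is at most $2L(\log(1+\|x\|))+C$.*

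*Proof.* **Choice of an interval.** Let $\phi(r)=\epsilon e^{-\epsilon r}/(1-b)$ on $(0,1)$. Let $\phi_t$ equal the infimum of $\phi$ on each dyadic interval of length $2^{-t}$. The decomposition
$$\phi=\phi_0+\sum_{t\ge1}(\phi_t-\phi_{t-1})$$
has nonnegative terms. It expresses $\phi$ as the density of a uniform point in a random dyadic interval $I$ of length $2^{-T}$. Since $\phi_t\ge e^{-\epsilon2^{-t}}\phi$, we have $\mathbb P(T>t)\le\epsilon2^{-t}$.

**Choice of the integers.** Put $q=2^{T+6}$ and write the centre of $I$ as $k/q$. Then $k\ge32$ is an integer and $Q\ge1024$. Let $j$ be the least positive integer with $4j^2\ge Q+1$. Then $j\ge17$, and so $Q>4(j-1)^2-1\ge3j^2$. Thus Lemma 5 applies.

**Choice of $\rho$.** Put $\beta=2\theta_1/\theta_2\in(0,1]$. Define a nonnegative function by
$$\psi(\tau)=\frac{1-(-\beta)^{i+1}}{1+\theta_1}\qquad\text{for }2^{-i-1}\le\tau<2^{-i},\quad i\ge0,$$
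and $\psi=0$ outside $(0,1)$. Substitution shows that
$$\theta_2\psi(\tau)+2\theta_1\psi(2\tau)=1\qquad(0<\tau<1).\tag{4}$$
Integrating (4) shows that $\psi$ is a density. Draw $\tau\sim\psi$ and set $\rho=2^{-T-1}\tau/(2j)$. Almost surely, $\rho$ is irrational and $kh\pm2j\rho$ lie in the interior of $I$.

If $a\in\{1,2\}$ is drawn with probability $\theta_a$, then (4) says that $a\tau/2$ is uniform on $(0,1)$. With a fair sign, $kh\pm aj\rho$ is therefore uniform on $I$, and has density $\phi$ overall. Let $\pi$ be the law of $\Theta=(I,\rho)$, and put $g_\Theta=\theta_1g_1+\theta_2g_2$. By (1),
$$f=\frac{\epsilon^2(1-b)}4\int g_\Theta\,\pi(d\Theta).\tag{5}$$

**The scheme.** Let $\mu_\Theta=\int g_\Theta(z)\,dz$, which is at most $C$. The shared randomness draws $\Theta$ from the law $\frac14\epsilon^2(1-b)\mu_\Theta\,\pi(d\Theta)$, which is a probability measure by (5). Its density with respect to $\pi$ is bounded, so $\mathbb ET\le C$ under this law too.

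Given $\Theta$, run the quantized tiling mechanism with lattice $\Lambda_{h,\rho}$, indices $(a,v)$, functions $\theta_a\omega_a(v)g_a/\mu_\Theta$ and points $hv$. These functions are $\epsilon$-private. By Lemma 3 and (5), the scheme is lossless.

**Length.** Write $\lambda=m_1(h,\rho)+m_2(-\rho,h)$. Send $a$ with one bit, and send $v_1,v_2,m_1,m_2$ with the Elias code. The two generators are orthogonal and have Euclidean length at least $h$. Since $W+\lambda=\hat X-hv$, it follows that $|m_i|\le q\|\hat X\|+\|v\|+1$, and so
$$2|m_i|+1\le3q(1+\|\hat X\|)(1+\|v\|).$$
We have $\mathbb E\log q\le C$. Given $\Theta$ and $a$, the vector $v$ has law $\omega_a$, so $\mathbb E\log(1+\|v\|)\le\mathbb E\log(Cq^3)\le C$. Finally, $\mathbb E\log(1+\|\hat X\|)\le\log(1+\|x\|)+C$. The bound follows because $L$ is concave and Lipschitz. ∎

### 5.3 Higher Dimensions

For $n\ge3$, we combine the telescoping mixture of DQL [2] with a lattice that integrates $f$ accurately. The lattice comes from an averaging argument familiar in numerical integration [16]. We use the following consequence of Siegel's mean value theorem [17]: for $n\ge2$, $V'>0$ and an integrable Borel function $\psi\ge0$ on $\mathbb R^n$, some lattice $\Lambda'$ of covolume $V'$ satisfies
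$$\sum_{\xi\in\Lambda'\setminus\{0\}}\psi(\xi)\le\frac1{V'}\int\psi.$$

**Theorem 7.** *For $n\ge3$ and $0<\eta\le1$, there is an exact scheme with decoder privacy $\epsilon+\eta$ whose expected length at every input $x$ is at most*
$$\frac12\log\frac1\eta+n\log\log\frac{48}\eta+nL\Big(\log\Big(\frac{2\epsilon\|x\|}n+5\Big)\Big)+3n+6.$$

*Proof.* **The lattice.** Put
$$\sigma=\frac\eta{48},\qquad\gamma=\frac1{\log(1/\sigma)},\qquad V=\Big(\frac\gamma\epsilon\Big)^n\sigma^{(1+\gamma)/2}=\Big(\frac\gamma\epsilon\Big)^n\sqrt{\frac\sigma2}.$$
We have $\hat f(\xi)=\prod_i(1+\xi_i^2/\epsilon^2)^{-1}$ and $\int\hat f^{(1+\gamma)/2}\le(4\epsilon/\gamma)^n$. Apply Siegel's theorem with $V'=(2\pi)^n/V$. It gives a lattice $\Lambda$ of covolume $V$ with
$$\sum_{\xi\in\Lambda^*\setminus\{0\}}\hat f(\xi)^{(1+\gamma)/2}\le\sigma^{(1+\gamma)/2}.$$
Since $(1+\gamma)/2\le1$, it follows that $\sum_{\xi\in\Lambda^*\setminus\{0\}}\hat f(\xi)\le\sigma$.

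If some $\xi_i^2\ge2\epsilon^2$, then $\hat f(2\xi)\le\hat f(\xi)/3$. Otherwise $\hat f(2\xi)\le\hat f(\xi)^2$. So $\hat f(2\xi)\le\hat f(\xi)/3$ whenever $\hat f(\xi)\le1/3$. For $\Lambda_t=2^{-t}\Lambda$, the Fourier series of the continuous function
$$P_t(z):=2^{-nt}V\sum_{\lambda\in\Lambda_t}f(z-\lambda)$$
therefore gives $|P_t-1|\le3^{-t}\sigma$.

**The mixture.** The density $g_t=f/P_t$ tiles with $\Lambda_t$, and hence with $\Lambda_{t+1}$. It satisfies $|g_t/f-1|\le2\sigma3^{-t}$. Define $f_0=g_0$ and
$$f_t=(2^{t+1}-1)g_t-(2^{t+1}-2)g_{t-1}\qquad(t\ge1).$$
Each $f_t$ has integral one and tiles with $\Lambda_t$. Moreover,
$$|f_t/f-1|\le2^{t+1}\cdot2\sigma(3^{-t}+3^{1-t})\le\eta/3.$$
Since $(1+\eta/3)/(1-\eta/3)\le e^\eta$, each $f_t$ is an $(\epsilon+\eta)$-private density. The sum $\sum_t2^{-t-1}f_t$ telescopes to $f$. We draw a shared $T$ with $\mathbb P(T=t)=2^{-t-1}$, and apply Lemma 3 to $f_T$ and $\Lambda_T$.

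**Length.** First send the integers $\lfloor\epsilon\hat X_i\rfloor$, which identify a cube of side $1/\epsilon$. By Jensen's inequality, this costs at most $nL(\log(2\epsilon\|x\|/n+5))$ bits on average.

Then send the rank of $\hat X$ among the points of $W+\Lambda_T$ in that cube. We have $P_T\le2$, and $f\ge(\epsilon/4)^n$ on the centred cube of side $1/\epsilon$. So there are at most $2(4/\epsilon)^n2^{nT}/V$ such points. Take the ceiling of the logarithm and use $\mathbb ET=1$. ∎

## 6 Lower Bounds

In three or more dimensions, the message cannot be concentrated on far fewer than $\eta^{-1/2}$ values, even when the input and the shared randomness are both known.

**Theorem 8.** *Let $n\ge3$ and $\eta\ge0$, and consider an exact scheme with decoder privacy $\epsilon+\eta$. Let $N\ge1$, and let $\mathcal H(U)$ be a set of at most $N$ messages that depends measurably on $U$. At every input $x$,*
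$$\mathbb P_x\big(M\in\mathcal H(U)\big)\le C(N^2\eta)^{1/12}.\tag{6}$$
*Consequently, there is no lossless scheme for $n\ge3$. For $\eta>0$, the expected length at every input is at least $\frac12\log(1/\eta)-C$.*

*Proof.* Inequality (6) is proved in Appendix B. If $\eta=0$, it gives probability zero to each of the countably many messages, which is impossible.

For $\eta>0$ and $s\ge0$, take $N=2^{-s}\eta^{-1/2}$ and $\mathcal H(U)=\{m:p(m|x,U)\ge1/N\}$. This set has at most $N$ elements, and is empty if $N<1$. Hence
$$\mathbb P_x\Big(-\log p(M|x,U)\le\tfrac12\log\tfrac1\eta-s\Big)\le C2^{-s/6}.$$
Integrating over $s$ gives $H(M|U)\ge\frac12\log(1/\eta)-C$. ∎

The scalar scheme is also nearly optimal in length.

**Proposition 9.** *Let $n=1$, and let the input $X$ be uniform on $[0,R]$ and independent of $U$. Every lossless scheme has expected length at least $\log(R\max\{1,\epsilon/e\}/2)$.*

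*Proof.* First, $H(M|U)\ge I(X;\hat X)\ge\log R-\log(2e/\epsilon)$, because the noise has differential entropy $\log(2e/\epsilon)$.

For the other bound, write $p_m(x)=p(m|x,U)$ and $y_m=D(m,U)$. Privacy gives $p_m(x+1)\ge bp_m(x)$. After summing over the messages with $y_m\le x$ and taking expectations, both sides equal $b/2$. By Fubini's theorem, almost surely $p_m(x+1)=bp_m(x)$ for almost every $x\ge y_m$. The symmetric statement holds to the left of $y_m$. In particular, $p_m$ is integrable.

Now apply the operator that inverts discrete Laplace noise (as in [9]):
$$k_m(x):=\frac{(1+b^2)p_m(x)-bp_m(x+1)-bp_m(x-1)}{(1-b)^2}.$$
For almost every $x\ge y_m$, the numerator equals $p_m(x)-bp_m(x-1)$. This is nonnegative, and vanishes for $x\ge y_m+1$. The left side of $y_m$ is symmetric. Since $\sum_mk_m=1$, we obtain $\int p_m=\int k_m\le2$. Thus $\mathbb P(M=m\mid U)\le2/R$, and $H(M|U)\ge\log(R/2)$. ∎

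For $R\ge\max\{1,1/\epsilon\}$, put $A=\log(R\max\{1,\epsilon\})$. Theorem 4 and Proposition 9 place the optimal lossless length between $A-O(1)$ and $A+2\log(A+1)+O(1)$, with absolute constants.

## 7 Algorithms

The scalar scheme of Theorem 4 is summarized below. As in [2], sampling and arithmetic are taken to be exact.

**Algorithm 1: Encode$(x)$**

1. With shared randomness, draw $N$ from (3) and $N$ uniform points of $[0,1)$. Sort them as $y_0,\dots,y_{N-1}$.
2. Set $j\leftarrow N\lfloor x\rfloor+\#\{0\le i<N:y_i\le x-\lfloor x\rfloor\}-1$.
3. With local randomness, set $d\leftarrow0$ with probability $(1-b)/(1-b+Nb)$. Otherwise set $d\leftarrow NG+\mathrm{Unif}\{1,\dots,N\}$, where $G$ is the geometric variable of Section 5.2.
4. With a local fair coin, return $j+1+d$ or $j-d$.

**Algorithm 2: Decode$(M)$**

1. Regenerate $N$ and $y_0,\dots,y_{N-1}$ from the shared randomness.
2. Return $\lfloor M/N\rfloor+y_{M\bmod N}$.

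Each party generates at most $\epsilon+2$ grid points on average. If adjacent databases change only one coordinate of the query, by at most one, then independent runs on the coordinates keep decoder privacy $\epsilon$ in any dimension. Grouped sums of values in $[-1,1]$, under addition or removal of a record, are an example.

## 8 Conclusion and Discussions

Under fixed $\ell_1$-sensitivity, the privacy relaxation in DQL can be removed for real inputs in dimensions one and two, and in no higher dimension. From dimension three on, a loss of $\eta$ costs $\frac12\log(1/\eta)$ bits to leading order. This leading term is paid once for the whole vector.

We do not know whether the $\log\log(1/\eta)$ term in Theorem 7 is necessary, and we have not optimized the constant in Theorem 6. It also remains open which other norms admit lossless schemes for noise proportional to $e^{-\epsilon\|z\|}$. The planar $\ell_\infty$ norm does, since it is linearly isometric to the planar $\ell_1$ norm.

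## Appendix A: Proof of Lemma 5

**Step 1: the transforms of $g_1$ and $g_2$.** Fix a nonzero $\xi\in\Lambda_{h,\rho}^*$, and put $(s,t)=h\xi$. The definition of the dual lattice gives
$$\rho\xi_1\equiv t,\qquad\rho\xi_2\equiv-s\pmod{2\pi}.\tag{7}$$
If $\xi_1=\pm\xi_2$, then (7) makes $(h+\rho)/(h-\rho)$ rational, contrary to the irrationality of $\rho$. Hence $\xi_1^2\ne\xi_2^2$. Integrating in the variables $z_1\pm z_2$ gives
$$\int_{\|z\|\le w}e^{-\mathrm i\xi\cdot z}\,dz=\frac{4(\cos w\xi_2-\cos w\xi_1)}{\xi_1^2-\xi_2^2}.$$

Let $K=k+qG$. Then $(1-b)g_a$ is the expected indicator of the ball of radius $Kh\pm aj\rho$, with a fair sign. Averaging over the sign and using (7), we get
$$\hat g_a(\xi)=\frac{4\,\mathbb E[\cos(Kt)\cos(ajs)-\cos(Ks)\cos(ajt)]}{(1-b)(\xi_1^2-\xi_2^2)}.\tag{8}$$

**Step 2: a common factor.** For a positive integer $m$, define
$$F_m(s,t):=\sum_{l,l'=0}^{m-1}e^{\mathrm i((l+l'-m+1)s+(l-l')t)}=\frac{\sin\frac{m(s+t)}2\,\sin\frac{m(s-t)}2}{\sin\frac{s+t}2\,\sin\frac{s-t}2}.$$
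It satisfies $(\cos s-\cos t)F_m=\cos ms-\cos mt$. Its coefficients are nonnegative and sum to $m^2$, and its frequencies have norm at most $m-1$. Set
$$A_a(s,t):=\mathbb E\big[F_K(s,t)\cos(ajt)-F_{aj}(s,t)\cos(Kt)\big].$$
Then (8) becomes
$$\hat g_a(\xi)=\frac{4(\cos t-\cos s)}{(1-b)(\xi_1^2-\xi_2^2)}\,A_a(s,t).\tag{9}$$

We can write $A_a=\hat\alpha_a$, where $\alpha_a$ is a real, absolutely summable sequence on $\mathbb Z^2$ that does not depend on $\rho$. Its sum is $A_a(0,0)=Q-a^2j^2$. By hypothesis, this is at least $1$ for $a=1$, and at most $-1$ for $a=2$.

**Step 3: positive weights.** Put $J=K+2j$. Since $k<q$ and $3j^2\le Q\le Cq^2$, we have $J\le Cq(1+G)$. For fixed $K$, the polynomial inside the expectation defining $A_a$ has frequencies of norm at most $J$. The absolute values of its coefficients sum to at most $J^2$. Take $\gamma=c/q^3$ with $c$ sufficiently small. The geometric tail of $G$ then gives
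$$\sum_v|\alpha_a(v)|\big(e^{\gamma\|v\|}-1\big)\le\gamma\,\mathbb E\big[J^3e^{\gamma J}\big]\le\frac12.$$

Let $\kappa$ be the probability mass function on $\mathbb Z^2$ proportional to $e^{-\gamma\|v\|}$. Since $|\kappa(v-v')-\kappa(v)|\le\kappa(v)(e^{\gamma\|v'\|}-1)$, we have
$$\big|(\kappa*\alpha_a)(v)-(Q-a^2j^2)\kappa(v)\big|\le\tfrac12\kappa(v).$$
Therefore the sequences
$$\omega_1:=\frac{\kappa*\alpha_2}{Q-4j^2},\qquad\omega_2:=\frac{\kappa*\alpha_1}{Q-j^2}$$
sum to one and lie between $\kappa/2$ and $3\kappa/2$. They are probability mass functions with first moments at most $3/\gamma\le Cq^3$.

**Step 4: cancellation.** By the definition of $\theta_1$ and $\theta_2$,
$$\theta_1\hat\omega_1=-\frac{\hat\kappa A_2}{3j^2},\qquad\theta_2\hat\omega_2=\frac{\hat\kappa A_1}{3j^2}.$$
The function in the lemma has Fourier transform $\sum_a\theta_a\hat\omega_a(s,t)\hat g_a(\xi)$ at $\xi$. By (9), this is a multiple of $-A_2A_1+A_1A_2=0$. The same holds for every nonzero $\xi\in\Lambda_{h,\rho}^*$, so the function tiles. ∎

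## Appendix B: Proof of Inequality (6)

Fixing all but three input coordinates and discarding the corresponding outputs reduces the problem to $n=3$. We may assume that $0<\eta\le\min\{1,\epsilon\}$. Larger $\eta$ is covered by increasing $C$, and the case $\eta=0$ follows by letting $\eta\downarrow0$.

**Step 1: smoothing.** Let $\Xi$ be uniform on the ball $\{\|z\|\le\eta/\epsilon\}$. Replace the encoder by
$$p_m(x):=\mathbb E_\Xi\,p(m|x+\Xi,U).$$
Each $p_m$ is continuous, being the convolution of a bounded function with an integrable one. By Fubini's theorem, $p_m(x)\le e^{\epsilon+\eta}p_m(x')$ holds almost surely for all rational neighbours. By continuity, it then holds for all neighbours simultaneously.

The new noise density $\tilde f$ is continuous and satisfies $e^{-\eta}f\le\tilde f\le e^\eta f$. Since $\|\Xi\|\le1$, we also have $p(m|x,U)\le e^{2\epsilon}p_m(x)$ almost surely, for each $x$. So it suffices to prove (6) for the smoothed scheme.

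Steps 2–5 establish the local estimate
$$\mathbb P_x\big(M\in\mathcal H(U),\ |\hat X_1-x_1|\le1\big)\le C(N^2\eta)^{1/3}.\tag{10}$$
By translating the scheme, we may prove it at input $0$. All expectations in these steps are taken at that input, and we write $Y=\hat X$.

**Step 2: the likelihood ratio.** Define the random continuous function
$$\Gamma(x):=p_M(x)/p_M(0).$$
It is $(\epsilon+\eta)$-private and $\Gamma(0)=1$. Every point at which we evaluate it below is a measurable function of $Y$, with norm bounded by an absolute constant. At such points $c\le\Gamma\le C$.

By privacy, $p_m(0)=0$ implies $p_m\equiv0$. A change of measure therefore gives, for fixed $x$,
$$\mathbb E[\Gamma(x)\mid U]=1,\qquad\mathbb E[\Gamma(x)\mid Y]=\frac{\tilde f(Y-x)}{\tilde f(Y)}.\tag{11}$$
The second identity remains true when $x$ is a bounded measurable function of $Y$. This follows by approximation with simple functions, continuity and dominated convergence.

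Write $A\preceq A'$ if $\mathbb E[(A-A')_+\mid Y]\le C\eta$ almost surely. This relation is preserved by averaging, and by adding or chaining a bounded number of instances.

Suppose that $x,x''$ are neighbours with $\|x''-Y\|=\|x-Y\|+1$. By (11), $\mathbb E[\Gamma(x'')\mid Y]\le e^{2\eta-\epsilon}\,\mathbb E[\Gamma(x)\mid Y]$. Together with privacy, this gives
$$0\le e^{\epsilon+\eta}\Gamma(x'')-\Gamma(x)\preceq0,\qquad\text{and hence}\qquad\Gamma(x'')\preceq b\,\Gamma(x).\tag{12}$$

**Step 3: $\Gamma$ is nearly a decreasing function of the distance to $Y$.** Let $B=[-3,3]^3$. We claim that
$$\Gamma(x')\preceq\Gamma(x)\qquad\text{for }x,x'\in B\text{ with }\|x'-Y\|\ge\|x-Y\|.\tag{13}$$

First suppose that $x,x'$ are neighbours in the same closed orthant around $Y$, with $\|x'-Y\|\ge\|x-Y\|$. They need not lie in $B$. After reflecting coordinates, we may assume that $x,x'\ge Y$ coordinatewise. Choose $x''\ge\max\{x,x'\}$ with $\|x''-x\|=1$. Then
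$$\|x''-x'\|=1+\|x-Y\|-\|x'-Y\|\le1.$$
Privacy and (12) give $\Gamma(x')\le e^{\epsilon+\eta}\Gamma(x'')\preceq\Gamma(x)$.

For general $x,x'\in B$, we build a path from $x$ to $x'$. Treat in turn each coordinate $i$ in which $x_i$ and $x_i'$ lie on opposite sides of $Y_i$. Move that coordinate to $Y_i$, while moving another coordinate away from $Y$ by the same amount. If this other coordinate currently equals that of $Y$, move it towards the side of $x'$.

Each move stays in one closed orthant and preserves the distance to $Y$. The treated coordinates start within distance $6$ of $Y$, so the moves have bounded total length. Afterwards the point lies in a closed orthant containing $x'$. Finish along the straight segment to $x'$, on which the distance to $Y$ is affine and nondecreasing. Cutting the path into boundedly many steps of length at most one proves (13).

Now consider the segment from the point of $B$ nearest to $Y$ to a farthest vertex of $B$, breaking ties in a fixed order. Along it, the distance to $Y$ increases linearly through all the values that it takes on $B$. Let $g(r)$ be the value of $\Gamma$ at the point of this segment at distance $r$ from $Y$, and extend $g$ continuously by constants. Then $c\le g\le C$, and (13) gives
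$$\Gamma(x)\preceq g(\|x-Y\|)\preceq\Gamma(x)\qquad(x\in B).\tag{14}$$

**Step 4: averaging two coordinates leaves a single kink.** Define
$$\bar\Gamma(t)=\frac14\iint_{[-1,1]^2}\Gamma(t,x_2,x_3)\,dx_2\,dx_3,$$
$$\bar g(r)=\frac14\iint_{[-1,1]^2}g\big(r+|x_2-Y_2|+|x_3-Y_3|\big)\,dx_2\,dx_3.$$
By (14), $|\bar\Gamma(t)-\bar g(|t-Y_1|)|\preceq0$ for $|t|\le3$.

Let $w$ be the point of $[-1,1]$ nearest to $Y_2$, and put $d=|w-Y_2|+|x_3-Y_3|$. Splitting the $x_2$-integral at $w$ and differentiating gives
$$\bar g'(r)=\frac14\int_{-1}^1\big[g(r+d+1+w)+g(r+d+1-w)-2g(r+d)\big]\,dx_3.\tag{15}$$
The same calculation in $x_3$ shows that $\bar g$ is twice differentiable, with $|\bar g''|\le4\sup g\le C$. This is where the third dimension is used.

Suppose that $|Y_1|\le3$. The point $x=(Y_1,w,x_3)\in B$ is at distance $d$ from $Y$. Changing its second coordinate to $\mp1$ gives points of $B$ at distances $d+1\pm w$. One of these distances is at least $d+1$, and the other is at least $d$. Let $x''\in B$ be obtained by moving the second coordinate of $x$ one unit towards the farther endpoint of $[-1,1]$. By (12)–(14), the integrand of (15) at $r=0$ is
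$$\preceq\Gamma(x'')-\Gamma(x)\preceq-(1-b)\Gamma(x)\le-c.$$
Thus $\bar g'(0)\preceq-c$ on the event $|Y_1|\le3$.

The distributional second derivative of $t\mapsto\bar g(|t-Y_1|)$ is a function bounded by $C$, plus an atom of mass $2\bar g'(0)$ at $Y_1$. Hence, for $0<\delta\le1$ and $|t|\le2$,
$$\bar\Gamma(t+\delta)+\bar\Gamma(t-\delta)-2\bar\Gamma(t)\ \preceq\ C\delta^2-c\,(\delta-|t-Y_1|)_+.\tag{16}$$
When $|Y_1|>3$, the atom does not contribute and the last term is zero, so (16) holds in that case too.

**Step 5: the kinks cannot cancel.** Let
$$\mathcal T=[-2,2]\cap\bigcup_{m\in\mathcal H(U)}\big[D(m,U)_1-\delta,\ D(m,U)_1+\delta\big].$$
This set depends only on $U$ and has measure at most $2N\delta$. By the first identity in (11), the integral of the left side of (16) over $\mathcal T$ has expectation zero. The positive part of the error in (16), integrated over all of $[-2,2]$, has expectation at most $C\eta$.

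If $M\in\mathcal H(U)$ and $|Y_1|\le1$, then $\int_{\mathcal T}(\delta-|t-Y_1|)_+\,dt=\delta^2$. Therefore
$$0\le CN\delta^3-c\,\delta^2\,\mathbb P_0\big(M\in\mathcal H(U),\ |Y_1|\le1\big)+C\eta.$$
Choosing $\delta=(\eta/N)^{1/3}$ proves (10).

**Step 6: removing the restriction on the output.** For $k\in\mathbb Z$, let
$$a_k=\mathbb P_x\big(M\in\mathcal H(U),\ |\hat X_1-x_1-k|\le1\big).$$
Apply (10) at the input $x+(k,0,0)$, and then apply privacy $|k|$ times. This gives $a_k\le Ce^{2\epsilon|k|}(N^2\eta)^{1/3}$. The tail of $\tilde f$ gives $a_k\le Ce^{-\epsilon|k|}$. Taking the geometric mean of these bounds with weights $1/4$ and $3/4$ yields
$$a_k\le Ce^{-\epsilon|k|/4}(N^2\eta)^{1/12}.$$
Summing over $k$ proves (6). ∎
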